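\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Estimation with Limited Measurements and Noisy Communication:\\ A Counterexample and a Short Proof for Affine Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor observes an i.i.d.\ Laplace source and may report a limited number of samples over a power-constrained channel with additive Gamma noise. The main theorem of Gao, Akyol and Ba\c{s}ar (2015) asserts that, under symmetric threshold scheduling, a particular piecewise affine encoder and decoder are optimal. This theorem cannot be proved at full strength, because it is false for every horizon, every positive transmission budget and every signal-to-noise ratio. Reversing the sign of the encoder and clipping the corresponding linear estimate gives a strictly smaller cost at the same power. We give a short, self-contained proof that the asserted policies are optimal under one additional restriction: the decoder must be affine in the current channel output. The encoder remains arbitrary, and all decision makers may use their memory. For arbitrary decoders and symmetric threshold scheduling, the same argument bounds the optimal cost in terms of a one-shot coding problem. The upper bound is exact if the power constraint is imposed conditionally on the past. We do not solve the one-shot problem.
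\end{abstract}

\section{Introduction}

A sensor with a small energy budget must choose which of its measurements to report. In \cite{Imer10}, this problem was studied for a noiseless channel that can be used $N$ times in $T$ steps, and the best transmission thresholds were found by dynamic programming. When the channel is noisy, an encoder and a decoder have to be designed as well.

In \cite{Gao15}, the noisy problem was considered for a Laplace source, Gamma noise and a price per transmission. The key observation there is that the overshoot of the source beyond any symmetric threshold is exponential. Optimality of an affine code for the overshoot was then inferred from the matching condition of \cite{Akyol14}. In \cite{Source}, this result was combined with a reduction of the information structure to treat a hard limit on the number of transmissions. The outcome, \cite[Theorem 3]{Source}, is the subject of this paper.

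In the later work \cite{Gao16}, the same authors allow more general sources and schedules, but they \emph{assume} that both the encoder and the decoder have a prescribed piecewise affine form. Our counterexample lies outside that class and does not contradict their results.

Our aim was a simpler proof of \cite[Theorem 3]{Source}. The statement turns out to be false (Theorem~\ref{thm:false}), and we know of no earlier counterexample. We therefore prove a corrected statement, with the same policies and formulas, in which the decoder is required to be affine in the current channel output (Theorem~\ref{thm:affine}). The proof consists of the memoryless property, a telescoping sum and a variance inequality. It bounds the cost of history-dependent strategies directly, so it needs no preliminary reduction of the information structure, no one-stage theorem and no characteristic functions. Theorem~\ref{thm:general} records what the argument gives for arbitrary decoders.

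The ingredients of the proof are known. The use of the overshoot comes from \cite{Gao15}. Lemma~\ref{lem:dp} is the standard verification argument for sequential selection with a budget \cite{DLR72,AG17,Imer10}. The variance inequality is the classical bound for linear estimation, and the principle that a linear decoder calls for a linear encoder appears in \cite[Lemma 4]{Akyol14}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:prior} states the claim of \cite{Source}. Section~\ref{sec:main} contains the proofs. Section~\ref{sec:num} measures the gain over the affine code, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}
Fix integers $T,N\ge1$. The source $X_1,\dots,X_T$ is i.i.d.\ with density $\frac{\lambda}{2}e^{-\lambda|x|}$. The noise $V_1,\dots,V_T$ is independent of the source and is i.i.d.\ Gamma with shape $k>0$ and scale $\theta$.

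At time $t$ the sensor chooses $U_t\in\{0,1\}$. If $U_t=1$, the encoder receives $\tilde X_t=X_t$ and emits $Y_t\in\mathbb R$. The decoder then receives $\tilde Y_t=Y_t+V_t$ and, over a noiseless side channel, $S_t=\sgn X_t$. If $U_t=0$, these four signals all equal a silence symbol $\epsilon$. The constraints are
\begin{equation}\label{eq:constraints}
\sum_{t=1}^T U_t\le N,\qquad \E[Y_t^2\mid U_t=1]\le P_T\quad\text{for each }t.
\end{equation}
Throughout, statements conditional on $U_t=1$ refer only to times with $\Prob(U_t=1)>0$.

\subsection{Decision Strategies}
A strategy consists of measurable policies
\[
U_t=f_t(X_{1:t},U_{1:t-1}),\qquad Y_t=g_t(\tilde X_{1:t},Y_{1:t-1}),\qquad \hat X_t=h_t(\tilde Y_{1:t},S_{1:t}).
\]
Every signal before time $t$ is a function of the past $I_t=(X_{1:t-1},V_{1:t-1})$, which is independent of $(X_t,V_t)$. The remaining budget $E_t=N-\sum_{i<t}U_i$ is known to all three decision makers.

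\subsection{Assumptions on the Parameters}
As in \cite{Source}, we take $\theta=\sqrt{P_T}$, so that the signal-to-noise ratio (SNR) is $\gamma=1/k$. Multiplying the source and its estimate by $\lambda$, and dividing the channel signals by $\theta$, only multiplies squared errors by $\lambda^2$. Without loss of generality, therefore,
\[
\lambda=\theta=P_T=1,\qquad \E X_t^2=2,\qquad \E V_t=\Var V_t=k .
\]

\subsection{Optimization Problem}
Call a strategy \emph{admissible} if it satisfies \eqref{eq:constraints} and uses symmetric thresholds:
\[
U_t=\mathbf 1\{|X_t|>B_t\},
\]
where $B_t\in[0,\infty]$ may be any measurable function of $(X_{1:t-1},U_{1:t-1})$. The restriction to symmetric thresholds is a hypothesis of \cite[Theorem 3]{Source}. The problem is to minimize
\[
J=\E\sum_{t=1}^T(X_t-\hat X_t)^2
\]
over admissible strategies.

\section{Prior Work}\label{sec:prior}

Let $Z,S,V$ be independent, with $Z$ exponential of mean $1$, $S$ uniform on $\{-1,1\}$, and $V$ distributed as $V_t$. A \emph{code} is a pair of measurable maps $(\varphi,\psi)$, acting by
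\[
Y=\varphi(Z,S),\qquad \hat Z=\psi(Y+V,S).
\]
Its \emph{power} is $\E Y^2$ and its \emph{distortion} is $\E(Z-\hat Z)^2$. We omit the argument $S$ when it is not used.

A \emph{threshold table} $\beta$ has entries $\beta(t,e)\in[0,\infty)$ for $e\ge1$, and $\beta(t,0)=\infty$. A table and a code define a strategy $\pi(\beta,\varphi,\psi)$ as follows. The threshold is $B_t=\beta(t,E_t)$, silence is decoded as $\hat X_t=0$, and a transmission uses
\[
Y_t=\varphi(|X_t|-B_t,S_t),\qquad \hat X_t=S_t\big(B_t+\psi(\tilde Y_t,S_t)\big).
\]
The code proposed in \cite{Gao15,Source} is
\[
\varphi_0(z)=z-1,\qquad \psi_0(y)=\frac{y+1}{k+1}.
\]
It has power $1$. Its error $(kZ-V)/(k+1)$ has mean zero, so its distortion is
\[
m=\frac{k^2+k}{(k+1)^2}=\frac{k}{k+1}=\frac1{\gamma+1}.
\]

\begin{claim}[{\cite[Theorem 3]{Source}}, in normalized units]
The strategy $\pi(\beta^*,\varphi_0,\psi_0)$ is optimal among admissible strategies. Here
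\[
\beta^*(t,e)=\sqrt{m+J^*(t+1,e-1)-J^*(t+1,e)}\qquad(e\ge1),
\]
and $J^*(t,e)$ is the optimal cost from time $t$ with budget $e$.
\end{claim}

\section{Main Results}\label{sec:main}

We compare $J$ with the cost of a system in which each transmission incurs a fixed loss $d\ge0$:
\[
L_d=\E\sum_{t=1}^T\big[(1-U_t)X_t^2+d\,U_t\big].
\]
This quantity depends on the strategy only through its schedule. Write $D_t=\E[(X_t-\hat X_t)^2\mid U_t=1]$. On the event $U_t=1$, put
\[
Z_t=|X_t|-B_t,\qquad \hat Z_t=S_t\hat X_t-B_t,
\]
so that $(X_t-\hat X_t)^2=(Z_t-\hat Z_t)^2$.

\begin{lemma}\label{lem:reduce}
Consider a strategy with symmetric thresholds.
\begin{enumerate}
\item[(a)] Given $I_t$ and $U_t=1$, the triple $(Z_t,S_t,V_t)$ has the law of $(Z,S,V)$, and $(Y_t,\hat Z_t)$ is obtained from it by a code, which may depend on $I_t$.
\item[(b)] If $D_t\ge d$ for all $t$, then $J\ge L_d$.
\item[(c)] If the strategy is $\pi(\beta,\varphi,\psi)$, for a code of power at most $1$ and distortion $d$, then it is admissible and $J=L_d$.
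\end{enumerate}
\end{lemma}

\begin{proof}
For $z\ge0$ and $s=\pm1$,
\[
\Prob(U_t=1,\ Z_t>z,\ S_t=s\mid I_t,V_t)=e^{-B_t}\cdot\tfrac12e^{-z}.
\]
This gives the law in (a). Once $I_t$ is fixed, $Y_t$ is a function of $X_t=S_t(B_t+Z_t)$ and $\hat Z_t$ is a function of $(\tilde Y_t,S_t)$, which completes (a).

Given $I_t$ and $U_t=0$, the estimate is a constant and $X_t$ has mean zero. Hence
\[
\E(X_t-\hat X_t)^2\ge\E[(1-U_t)X_t^2]+D_t\,\E U_t,
\]
with equality if silence is decoded as $0$. Summing over $t$ proves (b). In case (c), part (a) gives the power constraint and $D_t=d$, while $\beta(t,0)=\infty$ enforces the budget.
\end{proof}

To minimize $L_d$, define $J_d(T+1,e)=0$ and
\begin{equation}\label{eq:dp}
\begin{aligned}
J_d(t,0)&=2+J_d(t+1,0),\\
J_d(t,e)&=\E\min\big\{X_t^2+J_d(t+1,e),\ d+J_d(t+1,e-1)\big\}\qquad(e\ge1).
\end{aligned}
\end{equation}
By backward induction, $J_d(t,e)$ is nonincreasing in $e$. We can thus define a threshold table by
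\begin{equation}\label{eq:beta}
\beta_d(t,e)=\sqrt{d+J_d(t+1,e-1)-J_d(t+1,e)}\ \ge\sqrt d\qquad(e\ge1).
\end{equation}

\begin{lemma}\label{lem:dp}
Every admissible strategy has $L_d\ge J_d(1,N)$, with equality if $B_t=\beta_d(t,E_t)$ for all $t$.
\end{lemma}

\begin{proof}
The variable $(1-U_t)X_t^2+dU_t+J_d(t+1,E_{t+1})$ equals $X_t^2+J_d(t+1,0)$ when $E_t=0$. Otherwise it is one of the two entries of the minimum in \eqref{eq:dp} at $e=E_t$, and the threshold \eqref{eq:beta} selects the smaller entry. Since $X_t$ is independent of $E_t$,
\[
\E\big[(1-U_t)X_t^2+dU_t\big]\ge\E J_d(t,E_t)-\E J_d(t+1,E_{t+1}),
\]
with equality for that threshold. Now sum over $t$.
\end{proof}

We first show that the Claim fails, whatever the values of its thresholds.

\begin{theorem}\label{thm:false}
Let $k>0$ and $T,N\ge1$, and define
\[
\varphi_1(z)=1-z,\qquad \psi_1(y)=\max\Big\{0,\ \frac{2k+1-y}{k+1}\Big\}.
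\]
For every threshold table $\beta$, the strategy $\pi(\beta,\varphi_1,\psi_1)$ is admissible and has strictly smaller cost than $\pi(\beta,\varphi_0,\psi_0)$. In particular, the Claim is false.
\end{theorem}

\begin{proof}
The new code has power $1$. Its estimate is $\max\{0,W\}$, where $W=(2k+Z-V)/(k+1)$. We have
\[
Z-W=\frac{k(Z-1)+(V-k)}{k+1},\qquad\text{so}\qquad \E(Z-W)^2=m .
\]
Since $Z\ge0$, replacing $W$ by $0$ strictly reduces the squared error on the event $\{W<0\}=\{V>Z+2k\}$. This event has positive probability, so the code has distortion $d_1<m$. The two strategies have the same schedule. By Lemma~\ref{lem:reduce}(c), the cost falls by
\[
L_m-L_{d_1}=(m-d_1)\,\E\sum_tU_t\ge(m-d_1)\,e^{-\beta(1,N)}>0.\qedhere
\]
\end{proof}

Call a decoder \emph{affine} if $\hat X_t=a_t\tilde Y_t+b_t$ whenever $U_t=1$, where $a_t$ and $b_t$ are arbitrary measurable functions of $(\tilde Y_{1:t-1},S_{1:t})$. Its response to silence is unrestricted. The decoder in the Claim is of this kind, and within this class the Claim is correct.

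\begin{theorem}\label{thm:affine}
Among admissible strategies with an affine decoder and an arbitrary encoder, $\pi(\beta_m,\varphi_0,\psi_0)$ is optimal. Its cost is $J_m(1,N)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:reduce} and \ref{lem:dp}, this strategy has cost $J_m(1,N)$, and it suffices to show that every competitor has $D_t\ge m$.

Condition on $U_t=1$ and on $(I_t,S_t)$. Then $\hat Z_t=a(Y_t+V_t)+b$ for constants $a,b$. By Lemma~\ref{lem:reduce}(a), $Z_t$ has variance $1$, and $V_t$ has variance $k$ and is independent of $(Z_t,Y_t)$. Let $\sigma^2$ be the conditional variance of $Y_t$. The power constraint gives $\E[\sigma^2\mid U_t=1]\le1$. The conditional mean squared error is at least
\begin{equation}\label{eq:var}
\Var(Z_t-aY_t)+a^2k\ \ge\ (1-|a|\sigma)^2+a^2k\ \ge\ \frac{k}{k+\sigma^2},
\end{equation}
by the Cauchy--Schwarz inequality and then minimization over $|a|$. Averaging over $(I_t,S_t)$ and using Jensen's inequality, we obtain $D_t\ge k/(k+1)=m$.
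\end{proof}

Applied to a shorter horizon, the theorem identifies $J_m(t,e)$ as the optimal cost from time $t$ with budget $e$ in this class. Thus \eqref{eq:beta} with $d=m$ is exactly the threshold formula of the Claim.

For arbitrary decoders, let $\Delta(p)$ be the infimum of the distortions of codes with power at most $p$. Let $\underline\Delta$ be the largest convex minorant of $\Delta$ on $[0,\infty)$, and put $d^*=\Delta(1)$ and $d_*=\underline\Delta(1)$. The proof of Theorem~\ref{thm:false} shows that $d_*\le d^*<m$.

\begin{theorem}\label{thm:general}
Over all admissible strategies,
\[
J_{d_*}(1,N)\le\inf J\le J_{d^*}(1,N).
\]
If the power constraint is strengthened to $\E[Y_t^2\mid I_t,U_t=1]\le1$ almost surely, then $\inf J=J_{d^*}(1,N)$.
\end{theorem}

\begin{proof}
Use the table $\beta_{d^*}$ with a code of power at most $1$ and distortion at most $d^*+\delta$. By the two lemmas, this strategy meets the stronger constraint and costs at most $J_{d^*}(1,N)+N\delta$. Letting $\delta\downarrow0$ gives the upper bound under either constraint.

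Conversely, let $p_t=\E[Y_t^2\mid I_t,U_t=1]$. By Lemma~\ref{lem:reduce}(a), the mean squared error given $I_t$ and $U_t=1$ is at least $\Delta(p_t)$. Under the stronger constraint this yields $D_t\ge d^*$. In general, $\underline\Delta$ is convex on $[0,\infty)$ with values in $[0,1]$, hence nonincreasing, and Jensen's inequality yields $D_t\ge\E[\underline\Delta(p_t)\mid U_t=1]\ge d_*$. Lemmas \ref{lem:reduce}(b) and \ref{lem:dp} give the lower bounds.
\end{proof}

\begin{remark}
The error enters through the matching theorem of \cite{Akyol14}, as quoted in \cite[Theorem 1]{Gao15}. The characteristic function of $V-k$ is the $k$th power of that of $Z-1$, and the quoted theorem concludes that a linear code is optimal for this pair. But \eqref{eq:var} shows that every affine code of power at most $1$ has distortion at least $m$, whereas $d_1<m$. So the sufficiency assertion, as quoted, is false.

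It is true that $\psi_0$ is the best decoder for $\varphi_0$, because $\E[Z\mid Z+V]=(Z+V)/(k+1)$. It is also true, by \eqref{eq:var}, that $\varphi_0$ is a best encoder for $\psi_0$. These two facts do not imply joint optimality. Reversing the encoder preserves the error of the best affine decoder, but makes the conditional mean nonlinear.
\end{remark}

\begin{remark}
The observation in \cite{Source} that thresholds stay positive even when the budget is ample also holds for the table $\beta_{d^*}$. By \eqref{eq:beta}, it suffices to check that $d^*>0$. Write $H$ for differential entropy in nats, so that $H(Z)=1$ and $H(V)$ is finite. Recall that $H(\xi)\le\frac12\log(2\pi e\Var\xi)$ and that conditioning does not increase entropy \cite{Cover}. For a code of power at most $1$ and distortion $d$, these facts bound the mutual information on both sides:
\[
1-\tfrac12\log(2\pi e\,d)\le I(Z;Y+V\mid S)\le\tfrac12\log\big(2\pi e(k+1)\big)-H(V).
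\]
Hence $d^*\ge e^{2H(V)}/\big(4\pi^2(k+1)\big)>0$.
\end{remark}

\section{Numerical Results}\label{sec:num}

The decoder $\psi_1$ was chosen to cover all $k$ at once. At moderate and high SNR, another decoder gives a large gain in closed form. Keep $\varphi_1(z)=1-z$ and take
\[
\psi_2(y)=\max\{0,1-y\}+1-2^{-k}.
\]
Let $M=\min\{Z,V\}=Z-\max\{0,Z-V\}$. Since $\Prob(M>x\mid V)=e^{-x}\mathbf 1\{x<V\}$ for $x\ge0$,
\[
\E M=1-\E e^{-V}=1-2^{-k},\qquad \E M^2=2-2\,\E[(1+V)e^{-V}]=2-(k+2)2^{-k}.
\]
The error of the code $(\varphi_1,\psi_2)$ is therefore $M-\E M$, and its distortion is
\[
d_2=1-k2^{-k}-4^{-k}.
\]
At $\gamma=1$ this is $1/4$, half of $m=1/2$. As $\gamma\to\infty$, the ratio $d_2/m$ tends to $\log4-1\approx0.386$.

When $N=T$, the recursion \eqref{eq:dp} gives
\[
J_d(1,T)=T\,\E\min\{X_1^2,d\}=2T\big[1-(1+\sqrt d)\,e^{-\sqrt d}\big].
\]
The table evaluates this for $T=N=100$ at two of the SNRs used in \cite{Source}, where $J_m(1,T)$ is presented as the minimal error.
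\begin{center}
\begin{tabular}{c|cc|cc}
$\gamma$ & $m$ & $d_2$ & $J_m(1,100)$ & $J_{d_2}(1,100)$\\ \hline
$1$ & $0.5000$ & $0.2500$ & $31.66$ & $18.04$\\
$10$ & $0.0909$ & $0.0361$ & $7.45$ & $3.19$
\end{tabular}
\end{center}
At the third SNR used there, $\gamma=0.1$, we have $d_2>m$, and the improvement is supplied by $\psi_1$ instead.

\section{Conclusions}\label{sec:concl}

For a Laplace source, Gamma noise and symmetric threshold scheduling, the policies of \cite{Source} are optimal among strategies with affine decoders, and they are never optimal when the decoder is unrestricted. Both facts follow quickly once a transmission is viewed as one use of a code for an exponential variable. We have not determined $d^*$ or a code attaining it, nor decided whether $d_*=d^*$. We make no claim about schedules other than symmetric thresholds.

\end{document}
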